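# The effect of a single outlier on the density power divergence posterior in GARCH models

Claude

*Autonomous unpublished manuscript*

## Abstract

The density power divergence (DPD) posterior has been proposed as an outlier-resistant tool for volatility models. We ask how much damage one additive outlier can do to it, and which outlier is the worst. For the GARCH(1,1) model, the answer depends on how $\ell$, the logarithm of the squared outlier, compares with the sample size $n$. The Bernstein–von Mises theorem is unaffected when $\ell\ll\sqrt n$. When $\sqrt n\ll\ell\ll n$, the posterior mean has a bias of order $\ell/n$ and, after centering, a Chernoff limit law. It is inconsistent when $\ell/n$ is small and positive. Unless the outlier lies late in the sample, the posterior jumps to an ARCH(1) model at $\ell=c_1n$ and returns to the true parameter at $\ell=c_2n^2$, with explicit constants $c_1$ and $c_2$. The minimum DPD estimator makes the first jump but never returns. Thus the most harmful outliers are finite, and letting an outlier tend to infinity does not reveal them.

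## 1 Introduction

A robust procedure is expected, at the least, to tolerate one wrong observation. In Bayesian analysis this is usually examined by sending the observation to infinity and identifying the limiting posterior (see, for example, Andrade and O'Hagan, 2011; Gagnon and Hayashi, 2023). For pseudo-posteriors, influence functions and breakdown points serve the same purpose (Hooker and Vidyashankar, 2014; Marusic et al., 2025). A leading example is the posterior of Ghosh and Basu (2016), built on the DPD of Basu et al. (1998).

Lee and Song (2026) developed this posterior for conditionally heteroscedastic time series. For uncontaminated data, they proved a Bernstein–von Mises theorem. They also showed that the posterior mean (EDPE) is asymptotically equivalent to the minimum DPD estimator (MDPDE) of Lee and Song (2009). Their evidence for robustness is numerical, and their simulations use innovation outliers, which enter the true variance as well as the fitted one. An additive outlier, such as a recording error, enters only the fitted variance.

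It is well known that such an error propagates. Carnero et al. (2007) studied its effect on least squares and likelihood estimators. Muler and Yohai (2008) noted that it also harms bounded M-estimators, and they modified the variance recursion for this reason. More recently, Livieri and Palmari (2026) bounded the propagation in score-driven filters, and Yang and Sandberg (2026) removed, in VARMA models, a patch of residuals of length logarithmic in the outlier size. The view of breakdown in time series as collapse onto a degenerate set is due to Genton and Lucas (2003). To our knowledge, however, neither the outlier sizes at which a bounded-loss GARCH procedure fails nor its limit laws under such outliers have been determined.

In this study, we determine them for the DPD-based posterior. The starting point is that the outlier acts by deleting the observations that follow it, and that the number deleted depends on the parameter. The posterior can get observations back by reducing the persistence $\beta$. For an outlier of size $e^{\ell/2}$ that is not too late in the sample, this leads to five regimes.

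| Size of $\ell$ | DPD-based posterior | Result |
|---|---|---|
| $\ell\ll\sqrt n$ | same normal limit as for clean data | Theorem 1 |
| $\sqrt n\ll\ell\ll n$ | bias of order $\ell/n$, Chernoff fluctuations | Theorem 2 |
| $\ell\sim cn$, $0<c<c_1$ | inconsistent, with $\beta$ bounded away from 0 | Theorem 3 |
| between $c_1n$ and $c_2n^2$ | ARCH(1), with $\log(1/\beta)$ of order $\sqrt\ell$ | Theorem 4 |
| beyond $c_2n^2$ | consistent and normal again | Theorem 5 |

In the last regime, the EDPE is consistent and the MDPDE is not. We also show that a Student-$t$ posterior has already collapsed when $\ell\gg\sqrt n$, and that it never recovers.

Section 2 states the results and Section 3 concludes. All proofs are in the Appendix.

## 2 Main results

Let $\{X_t\}$ be the strictly stationary solution of
$$X_t=\sigma_t(\theta_0)\epsilon_t,\qquad \sigma_t^2(\theta)=\omega+\alpha X_{t-1}^2+\beta\sigma_{t-1}^2(\theta),$$
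where $\theta=(\omega,\alpha,\beta)'$ and the $\epsilon_t$ are i.i.d. standard normal. Fix $\tau\in(0,1)$ and put $k=\lfloor\tau n\rfloor$. We observe $Y_1,\dots,Y_n$, where $Y_t=X_t$ for $t\ne k$. For a deterministic sequence $\ell=\ell_n\to\infty$, we assume that
$$\tfrac12e^{\ell}\le Y_k^2-X_k^2\le 2e^{\ell}\tag{1}$$
with probability tending to one. This covers both $Y_k=X_k\pm e^{\ell/2}$ and $Y_k=\pm e^{\ell/2}$.

Let $h_t(\theta)$ and $\tilde\sigma_t^2(\theta)$ be the variances computed recursively from $\{Y_t\}$ and $\{X_t\}$, respectively. The initial values are nonnegative constants or $X_1^2$. For a fixed $\gamma>0$, define
$$\rho(x,h)=h^{-\gamma/2}\psi(x^2/h),\qquad \psi(u)=(2\pi)^{-\gamma/2}\big\{\gamma^{-1}e^{-\gamma u/2}-(1+\gamma)^{-3/2}\big\}.$$
The objective function and the DPD-based posterior of Lee and Song (2026) are
$$H_n(\theta)=\sum_{t=1}^n\rho(Y_t,h_t(\theta)),\qquad \Pi_n(d\theta)=Z_n^{-1}e^{H_n(\theta)}\pi(\theta)\,d\theta .$$
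The EDPE $\hat\theta_n^{E}$ is the mean of $\Pi_n$, and the MDPDE $\hat\theta_n^{M}$ is a maximizer of $H_n$ over $\Theta$. We assume the following throughout.

**C1.** $\mathrm E\log(\alpha_0\epsilon_0^2+\beta_0)<0$, and $\theta_0$ is an interior point of $\Theta$.

**C2.** $\Theta$ is a compact convex subset of $(0,\infty)\times[0,\infty)\times[0,1)$, and $(\omega,\alpha,\beta)\in\Theta$ implies $(\omega,\alpha,0)\in\Theta$.

**C3.** $\Theta$ contains a point $\theta_W=(h_W,0,0)$, where $h_W$ maximizes $\mathrm E\rho(X_0,h)$ over $h\ge\underline\omega:=\min_\Theta\omega$.

**C4.** $\pi(\theta)=\beta^{\kappa-1}\pi_0(\theta)$, where $\kappa>0$ and $\pi_0$ is positive and continuous on $\Theta$.

Condition **C3** says that the model contains the best constant variance. This maximizer exists, with a positive maximum, because $\mathrm E\rho(X_0,h)$ is positive for large $h$ and tends to zero. Conditions **C2** and **C3** hold for a box $[\underline\omega,\bar\omega]\times[0,\bar\alpha]\times[0,\bar\beta]$ with $\bar\beta<1$ and $\bar\omega$ large, and for its intersection with $\{\alpha+\beta\le1\}$. A prior that is uniform in $(\alpha,\beta)$ has $\kappa=1$.

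We write
$$q_t(\theta)=\rho(X_t,\sigma_t^2(\theta)),\quad \tilde q_t(\theta)=\rho(X_t,\tilde\sigma_t^2(\theta)),\quad Q(\theta)=\mathrm Eq_t(\theta),\quad \mathcal J=-\partial^2Q(\theta_0).$$
Let $\hat\theta^\circ_m$ maximize the clean objective function $\widetilde Q_m=\sum_{t=1}^m\tilde q_t$. We say that **BvM($m$)** holds, for $m=m_n$, if the density $p_n$ of $\sqrt m(\theta-\hat\theta_m^\circ)$ under $\Pi_n$ satisfies
$$\int(1+\|u\|)\,|p_n(u)-\phi(u)|\,du\xrightarrow{P}0,$$
where $\phi$ is the $N(0,\mathcal J^{-1})$ density. This implies $\sqrt m(\hat\theta_n^E-\hat\theta_m^\circ)\to0$ in probability. We say that $\Pi_n$ *concentrates on* a set if the mass of each neighborhood of that set tends to one in probability.

### 2.1 An outlier as a deletion of observations

Put $b=b(\beta)=\log(1/\beta)$, with $1/b=0$ at $\beta=0$, and define
$$N_n(\theta)=\min\Big\{n-k,\ \Big\lfloor\frac{(\ell+\log\alpha)_+}{b}\Big\rfloor\Big\}.$$
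In particular, $N_n(\theta)=0$ when $\alpha\beta=0$.

**Proposition 1.** *There is a constant $C$, depending only on $\gamma$ and $\Theta$, such that on the event (1),*
$$\sup_{\theta\in\Theta}\Big|H_n(\theta)-\widetilde Q_n(\theta)+\sum_{t=k+1}^{k+N_n(\theta)}\tilde q_t(\theta)\Big|\le C .$$

Near $\theta_0$, each deleted term has mean $Q(\theta)>0$. The outlier therefore imposes a penalty of about $\ell Q(\theta)/\log(1/\beta)$.

### 2.2 Outliers that preserve consistency

**Theorem 1.** *If $\ell=o(\sqrt n)$, then BvM($n$) holds.*

For larger outliers, the end of the deleted stretch moves across many observations as $\beta$ varies. This adds a random walk, indexed by $\beta$, to the log posterior. To describe its effect, let $e_3=(0,0,1)'$ and
$$Q_0=Q(\theta_0),\quad \lambda=\frac1{\beta_0\log^2\beta_0},\quad v=e_3'\mathcal J^{-1}e_3,\quad \varsigma^2=\sum_{t\in\mathbb Z}\mathrm{Cov}\big(q_0(\theta_0),q_t(\theta_0)\big).$$
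Let $\mathcal Z=\operatorname{argmax}_x\{\mathbb B(x)-x^2\}$, where $\mathbb B$ is a two-sided standard Brownian motion (Chernoff, 1964).

**Theorem 2.** *Suppose that $\ell/\sqrt n\to\infty$ and $\ell/n\to0$, and put $r_n=(\ell/n^2)^{1/3}$. For large $n$, the function $(n-\ell/b)Q(\theta)$ has a unique maximizer $\theta_n^*$ in a small fixed ball around $\theta_0$, and*
$$\theta_n^*=\theta_0-\frac{\ell}{n}\big\{\lambda Q_0\,\mathcal J^{-1}e_3+o(1)\big\}.$$
*Moreover, $\varsigma>0$, and for both $\hat\theta_n=\hat\theta_n^E$ and $\hat\theta_n=\hat\theta_n^M$,*
$$r_n^{-1}(\hat\theta_n-\theta_n^*)\xrightarrow{d}\Big(\frac{4\lambda\varsigma^2}{v}\Big)^{1/3}\mathcal Z\,\mathcal J^{-1}e_3,\qquad \int\|\theta-\hat\theta_n\|\,\Pi_n(d\theta)=o_P(r_n).$$

Here $n^{-1/2}\ll r_n\ll\ell/n$, and the posterior is much narrower than the fluctuation of its own center. Hence an equal-tailed credible interval for $\beta$ has coverage tending to zero, even after the bias $\theta_n^*-\theta_0$ is removed exactly. Cube root limits usually come from discontinuous criteria; see Kim and Pollard (1990) and, for quasi-posteriors, Jun et al. (2015). Here the criterion is smooth, and one observation produces the effect.

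### 2.3 Collapse and recovery

The best ARCH(1) fit is described by
$$Q_A=\max_{\theta\in\Theta:\,\beta=0}Q(\theta),\qquad \Theta_A=\{\theta\in\Theta:\ \alpha\beta=0,\ Q(\theta)=Q_A\}.$$
By **C3**, we have $Q_A>0$ and $Q\le Q_A$ on $\{\alpha\beta=0\}$. Since $\theta_0$ is the unique maximizer of $Q$, we also have $Q_A<Q_0$. Put $\tau^*=Q_A/Q_0$ and $R=\max\{Q_A,\tau Q_0\}$, and define
$$c_1=\sup_{\theta:\,Q(\theta)>R}\Big(1-\frac R{Q(\theta)}\Big)\log\frac1\beta,\qquad c_2=\frac{(Q_A-\tau Q_0)^2}{4\kappa Q_A}.$$

**Theorem 3.** *We have $0<c_1<\infty$. Suppose that $\ell/n\to c\in(0,c_1)$, and let $\Theta_c$ be the set of maximizers of*
$$F_c(\theta)=\max\{1-c/b,\ \tau\}\,Q(\theta).$$
*Then $\Pi_n$ concentrates on $\Theta_c$, and $\operatorname{dist}(\hat\theta_n^M,\Theta_c)\to0$ in probability. Every point of the compact set $\Theta_c$ satisfies $\beta_*\le\beta<\beta_0$, where $\beta_*>0$ does not depend on $c$.*

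**Theorem 4.** *Suppose that $\tau<\tau^*$ and $\liminf\ell/n>c_1$.*

*(i) $\operatorname{dist}(\hat\theta_n^M,\Theta_A)\to0$ in probability.*

*(ii) If also $\limsup\ell/n^2<c_2$, then $\Pi_n$ concentrates on $\Theta_A$, and for every $\eta>0$,*
$$\Pi_n\left(\Big|\frac{\log(1/\beta)}{\sqrt\ell}-\sqrt{\frac{Q_A}{\kappa}}\Big|>\eta\right)\xrightarrow{P}0 .$$

Because $\beta_*>0$, the transition at $c_1$ is a jump. The next theorem shows that $c_2$ is also sharp.

**Theorem 5.** *Suppose that either $\tau<\tau^*$ and $\liminf\ell/n^2>c_2$, or $\tau>\tau^*$ and $\liminf\ell/n>c_1$. Then BvM($k-1$) holds.*

In this regime the posterior discards all data from the outlier onward. The two estimators separate for the following reason. The MDPDE can set $\beta=0$ at no cost, whereas the posterior pays about $\kappa b$ in log prior mass for taking $\beta\le e^{-b}$. Its total cost $\kappa b+Q_A\ell/b$ has minimum $2\sqrt{\kappa Q_A\ell}$. This exceeds the gain $n(Q_A-\tau Q_0)$ exactly when $\ell>c_2n^2$.

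**Corollary 1.** *Let $\tau<\tau^*$, and let $\hat\theta_n^E(y)$ be the EDPE when $X_k$ is replaced by $y$. Then, as $n\to\infty$,*
$$\lim_{|y|\to\infty}\hat\theta_n^E(y)\xrightarrow{P}\theta_0,\qquad\text{whereas}\qquad \inf_{y\in\mathbb R}\hat\beta_n^E(y)\xrightarrow{P}0 .$$

**Remark 1.** Outliers large enough to cause recovery at the scale $n^2$ will not occur in data. That regime matters because it is the only one seen by the limit $|y|\to\infty$.

**Remark 2.** As $\gamma\downarrow0$, dominated convergence gives $\gamma Q\to1$ uniformly on $\Theta$, so $\tau^*\to1$. For small $\gamma$, the condition $\tau<\tau^*$ therefore excludes only a short final part of the sample.

### 2.4 Comparison with the Student-$t$ posterior

In the simulations of Lee and Song (2026), the DPD-based posterior outperformed ordinary posteriors with Student-$t$ errors. The next result gives a counterpart for additive outliers. Let $\Pi_n^{(\nu)}$ be the ordinary posterior given $Y_1,\dots,Y_n$, based on standardized $t$ errors with fixed $\nu>2$ degrees of freedom.

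**Proposition 2.** *If $\ell/\sqrt n\to\infty$, then $\Pi_n^{(\nu)}(\alpha\beta\ge\delta)\to0$ in probability for every $\delta>0$.*

Thus the Student-$t$ posterior has collapsed throughout the range of Theorem 2, where the DPD-based posterior is still consistent.

**Remark 3.** Following the bounded propagation idea of Muler and Yohai (2008), replace $Y_t^2$ by $\min\{Y_t^2,\exp(\log^2n)\}$ in the variance recursion only. Since $X_t$ has a moment of positive order, no clean observation is altered, with probability tending to one. The recursion then sees an outlier satisfying (1) with $\min\{\ell,\log^2n\}$ in place of $\ell$. The proof of Theorem 1 bounds the $k$th summand uniformly in $Y_k$, so it now gives BvM($n$) for every sequence $\ell\to\infty$.

## 3 Conclusion

A bounded loss does not make a GARCH posterior insensitive to a single outlier. The DPD-based posterior stays consistent for all subexponential outliers, which the Student-$t$ posterior does not. As the outlier grows, however, it loses first its normal limit, then its consistency, and then all persistence, before it recovers. The equivalence between the EDPE and the MDPDE, valid for clean data, can be destroyed by one observation.

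Our results are asymptotic, and we have not studied their finite-sample accuracy. We have also not treated the boundary cases $\ell\asymp\sqrt n$, $\ell\sim c_1n$, $\ell\sim c_2n^2$ and, beyond $c_1n$, $\tau=\tau^*$. Higher-order models and multiple outliers are natural extensions.

## 4 Appendix

We work on the event (1). The letters $C$ and $c_0$ denote positive constants that may change from line to line. We put $\bar\beta=\max_\Theta\beta$ and $z_t=q_t-Q$. For $h\ge\underline\omega$, differentiation gives
$$|\partial_h^i\rho(x,h)|\le Ch^{-i-\gamma/2},\qquad i=0,1,2,\tag{2}$$
and shows that $\rho$ and $\partial_h\rho$ are Lipschitz in $(x^2,h)$. Also, $h_t=\tilde\sigma_t^2$ for $t\le k$, while
$$h_{k+j}=\tilde\sigma_{k+j}^2+d_j,\qquad d_j=\alpha\beta^{j-1}(Y_k^2-X_k^2),\qquad j\ge1 .$$

**Proof of Proposition 1**

Write $N=N_n(\theta)$. If $1\le j\le N$, then $\alpha e^\ell\ge\beta^{-N}$, so $d_j\ge\frac12\bar\beta^{-(N-j)}$. By (2),
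$$|\rho(X_{k+j},h_{k+j})|\le C\bar\beta^{\gamma(N-j)/2}.$$
If $N+2\le j\le n-k$, then either $\alpha\beta=0$ and $d_j=0$, or $\alpha e^\ell<\beta^{-N-1}$. In both cases,
$$|\rho(X_{k+j},h_{k+j})-\tilde q_{k+j}|\le Cd_j\le C\bar\beta^{\,j-N-2}.$$
Both bounds have bounded sums over $j$. The terms with $t=k$ and $t=k+N+1$ are bounded by (2). $\Box$

**Lemma 1.** *There are $s\in(0,1)$ and a closed ball $U\subset\operatorname{int}\Theta$ centered at $\theta_0$ such that the following hold.*

*(a) $\mathrm E(\alpha_0\epsilon_0^2+\beta_0)^s<1$ and $\mathrm E|X_0|^{2s}<\infty$. The suprema over $U$ of $\|\partial\sigma_t^2\|/\sigma_t^2$, $\|\partial^2\sigma_t^2\|/\sigma_t^2$, $\|\partial q_t\|$ and $\|\partial^2q_t\|$ have moments of all orders.*

*(b) $\theta_0$ is the unique maximizer of $Q$, and $\partial^2Q$ is continuous and negative definite on $U$. Almost surely, $\hat\theta_m^\circ\to\theta_0$, and both $m^{-1}\partial^2\widetilde Q_m$ and $m^{-1}\sum_{t=1}^m\partial^2q_t$ converge to $\partial^2Q$ uniformly on $U$.*

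*(c) $\sum_t\sup_\Theta|\tilde q_t-q_t|<\infty$ a.s. Also, $|q_t(\theta)-q_t(\theta')|\le W_t\|\theta-\theta'\|^s$ on $\Theta$, where $\{W_t\}$ is stationary, ergodic and integrable.*

*(d) For each $\eta>0$, the variable $\sup_{m\ge0}\sup_\Theta\{|\sum_{t=i+1}^{i+m}z_t|-\eta m\}$ is a.s. finite, and its law does not depend on $i$.*

*Proof.* Parts (a) and (b) are known facts about clean data. For the statements on $X_t$ and $\sigma_t^2$, see Berkes et al. (2003) and Francq and Zakoïan (2004). The moment bounds for $q_t$ then follow from (2). For (b), see Lee and Song (2009) and Lemma 12 of Song (2021).

The first claim in (c) follows from (2) and
$$\tilde\sigma_t^2-\sigma_t^2=\beta^{t-1}(\tilde\sigma_1^2-\sigma_1^2).\tag{3}$$
For the second, note that $|\rho(x,h)-\rho(x,h')|\le C\min\{1,|h-h'|\}\le C|h-h'|^s$. We may thus take $W_t=C\sup_\Theta\|\partial\sigma_t^2\|^s$, which is integrable because $\sigma_t^2=\omega/(1-\beta)+\alpha\sum_{j\ge0}\beta^jX_{t-1-j}^2$. Part (d) is the ergodic theorem in $C(\Theta)$. $\Box$

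Put $g_n(\theta)=\{1-N_n(\theta)/n\}Q(\theta)$. Proposition 1 and Lemma 1 give, uniformly on $\Theta$,
$$H_n(\theta)=\sum_{t=1}^nq_t(\theta)-\sum_{t=k+1}^{k+N_n(\theta)}q_t(\theta)+O_P(1)=ng_n(\theta)+o_P(n).\tag{4}$$
Comparing $\theta$ with $(\omega,\alpha,0)$ in Lemma 1(c) gives
$$Q(\theta)\le Q_A+C\beta^s.\tag{5}$$

Call sets $A_n$ *negligible* if, for some $\eta>0$, $\Pi_n(A_n)\le e^{-\eta n}$ with probability tending to one. Every nonempty relatively open subset of $\Theta$ has positive prior mass. Hence (4) yields the following principle.

**(L)** If $\limsup_n\sup_{A_n}g_n<\liminf_n\inf_Og_n$ for some nonempty relatively open set $O$, then $A_n$ is negligible and $P(\hat\theta_n^M\in A_n)\to0$.

When $\ell=o(n)$, we have $g_n\to Q$ uniformly. The complement of each neighborhood of $\theta_0$ is then negligible.

**Lemma 2.** *Let $m\asymp n$, and suppose that the complement of each neighborhood of $\theta_0$ is negligible. Suppose also that, uniformly on some ball around $\theta_0$, $H_n=\widetilde Q_m+D_n+o_P(1)$ with $\|\partial D_n\|=o_P(\sqrt n)$. Then BvM($m$) holds.*

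*Proof.* We may assume that the ball lies in $U$. Expand $\widetilde Q_m$ at $\hat\theta_m^\circ$ and use Lemma 1(b). In probability, the function
$$u\mapsto\exp\{H_n(\hat\theta_m^\circ+u/\sqrt m)-H_n(\hat\theta_m^\circ)\}\,\pi(\hat\theta_m^\circ+u/\sqrt m)$$
converges locally uniformly to $\pi(\theta_0)e^{-u'\mathcal Ju/2}$. With probability tending to one, it is bounded on the rescaled ball by $Ce^{\|u\|-c_0\|u\|^2}$. This proves the claim for the posterior conditioned on the ball. The complement contributes $O_P(\sqrt n\,e^{-\eta n})$. $\Box$

**Proof of Theorem 1**

By Lemma 2, it suffices to show that $D_n=H_n-\widetilde Q_n$ satisfies $\sup_U\|\partial D_n\|=O_P(\ell)$. Let $\Gamma_t=1+\sup_U\|\partial\sigma_t^2\|/\sigma_t^2$. By (3), there is an a.s. finite $K$, not depending on $t$, with $\sup_U\|\partial\tilde\sigma_t^2\|/\tilde\sigma_t^2\le K\Gamma_t$. The gradient of the $k$th summand of $D_n$ is therefore at most $CK\Gamma_k$, whatever the value of $Y_k$.

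The gradient of the summand at $t=k+j$ is
$$\{\partial_h\rho(X_t,\tilde\sigma_t^2+d_j)-\partial_h\rho(X_t,\tilde\sigma_t^2)\}\,\partial\tilde\sigma_t^2+\partial_h\rho(X_t,\tilde\sigma_t^2+d_j)\,\partial d_j .$$
On $U$ we have $\|\partial d_j\|\le Cjd_j$. By (2), the norm of this gradient is at most
$$CK\Gamma_t\min\{1,\bar\beta^je^\ell\}+Cj\min\{d_j,d_j^{-\gamma/2}\}.$$
The first terms sum to $O_P(\ell)$, since $\mathrm E\Gamma_t<\infty$. For large $n$, we have $N_n(\theta)=O(\ell)$ and $d_j\asymp\beta^{j-N_n(\theta)}$ uniformly on $U$. Hence the second terms sum to $O(\ell)$. $\Box$

**Lemma 3.** *(a) Let $\xi_t$ be $z_t(\theta)$ or a component of $\partial z_t(\theta)$. Then $\mathrm E\max_{m\le j}|\sum_{t=1}^m\xi_t|^2\le Cj$, uniformly in $\theta\in U$.*

*(b) We have $\varsigma>0$. If $\theta_n\to\theta_0$ and $j_n\to\infty$ are deterministic, then $j_n^{-1/2}\sum_{1\le t\le j_nx}z_t(\theta_n)$ converges weakly to $\varsigma\mathbb B(x)$, locally uniformly in $x\ge0$.*

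*Proof.* We use the coupling of Wu (2005). In this proof, a prime indicates that $\epsilon_0$ has been replaced by an independent copy. At $\theta_0$, for $t\ge1$,
$$\sigma_t^2-\sigma_t'^2=(\sigma_1^2-\sigma_1'^2)\prod_{i=1}^{t-1}(\alpha_0\epsilon_i^2+\beta_0).$$
So $\mathrm E|X_t^2-X_t'^2|^s$ decays geometrically. By the series for $\sigma_t^2(\theta)$, so do the $s$th moments of $\sigma_t^2-\sigma_t'^2$ and of its gradient, uniformly in $\theta\in U$. The functions $\rho$ and $\partial_h\rho$ are bounded and Lipschitz, so the Cauchy–Schwarz inequality gives geometric decay of $\mathrm E|\xi_t-\xi_t'|^{s/2}$. Interpolating with the fourth moments from Lemma 1(a), we obtain $\|\xi_t-\xi_t'\|_2\le C\varrho^t$ for some $\varrho<1$.

Let $\mathcal P_i=\mathrm E(\cdot\mid\epsilon_u,u\le i)-\mathrm E(\cdot\mid\epsilon_u,u<i)$. Then $\|\mathcal P_0\xi_t\|_2\le C\varrho^t$. Write $\xi_t=\sum_{i\ge0}\mathcal P_{t-i}\xi_t$ and apply Doob's inequality for each $i$. This gives
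$$\Big\|\max_{m\le j}\Big|\sum_{t=1}^m\xi_t\Big|\,\Big\|_2\le2\sqrt j\sum_{i\ge0}\|\mathcal P_0\xi_i\|_2,\tag{6}$$
which proves (a).

A centered stationary causal function of an i.i.d. sequence with $\sum_i\|\mathcal P_0\xi_i\|_2<\infty$ satisfies the invariance principle, with long-run variance $\|\sum_i\mathcal P_0\xi_i\|_2^2$ (Hannan, 1979; Dedecker et al., 2007). This gives the convergence in (b) when $\theta_n=\theta_0$. For $\xi_t=z_t(\theta_n)-z_t(\theta_0)$, the series in (6) tends to zero by dominated convergence. The general case follows.

Finally, at $\theta_0$ we have $q_t=\sigma_t^{-\gamma}\psi(\epsilon_t^2)$, so
$$\mathrm E\Big[\epsilon_0^2\sum_{t\ge0}\mathcal P_0z_t\Big]=\mathrm E\sigma_0^{-\gamma}\,\mathrm{Cov}(\epsilon_0^2,\psi(\epsilon_0^2))+\mathrm E\psi(\epsilon_0^2)\sum_{t\ge1}\mathrm{Cov}(\epsilon_0^2,\sigma_t^{-\gamma}).$$
The function $\psi$ is strictly decreasing, $\sigma_t$ is increasing in $\epsilon_0^2$, and $\mathrm E\psi(\epsilon_0^2)=(2\pi)^{-\gamma/2}\gamma^{-1}(1+\gamma)^{-3/2}>0$. The right side is therefore negative, and $\varsigma>0$. $\Box$

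**Proof of Theorem 2**

Let $M_n=(n-\ell/b)Q$. Since $M_n/n\to Q$ in $C^2(U)$, the function $M_n$ is eventually strictly concave on $U$, and $\theta_n^*\to\theta_0$. At $\theta_n^*$ we have $(n-\ell/b)\partial Q=\ell Qe_3/(\beta b^2)$, which gives the expansion of $\theta_n^*$.

Put $a_n=nr_n^2$. Then $a_n\to\infty$, $\ell r_n=a_n^2$ and $a_nr_n=\ell/n\to0$. For $\theta=\theta_n^*+r_nu\in U$, define
$$V_n(u)=a_n^{-1}\{H_n(\theta)-H_n(\theta_n^*)\},\qquad m(u)=N_n(\theta)-N_n(\theta_n^*).$$
We have $|m(u)|\le C(1+a_n^2\|u\|)$, and $m(u)/a_n^2\to\lambda u_3$ locally uniformly.

Let $t_n=k+N_n(\theta_n^*)$ and $I_n=\{1,\dots,n\}\setminus\{k+1,\dots,t_n\}$. Put $T_n(m,\theta)=\sum_{t=t_n+1}^{t_n+m}z_t(\theta)$ for $m\ge0$, and $T_n(m,\theta)=-\sum_{t=t_n+m+1}^{t_n}z_t(\theta)$ for $m<0$. By (4), uniformly on $U$,
$$a_nV_n(u)=\{M_n(\theta)-M_n(\theta_n^*)\}+\sum_{t\in I_n}\{z_t(\theta)-z_t(\theta_n^*)\}-T_n(m(u),\theta)+O_P(1).$$

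The first term is at most $-c_0a_n\|u\|^2$. Locally uniformly, it equals $-a_n\{u'\mathcal Ju/2+o(1)\}$.

For the second term, Lemma 3(a) gives $\sum_{I_n}\partial z_t(\theta_n^*)=O_P(\sqrt n)$. Since $I_n$ omits $o(n)$ indices, Lemma 1 gives $\sup_U\|\sum_{I_n}\partial^2z_t\|=o_P(n)$. As $\sqrt n\,r_n=\sqrt{a_n}$, this term is $o_P(a_n)(\|u\|+\|u\|^2)$.

For the third term, apply the ergodic theorem to $\sup_U\|\partial z_t\|$ in both time directions. By stationarity, uniformly in $u$,
$$|T_n(m(u),\theta)-T_n(m(u),\theta_n^*)|\le O_P(1)\,r_n\|u\|\,|m(u)|=o_P(a_n)(1+\|u\|^2).$$
By Lemma 3(b) and stationarity, $-a_n^{-1}T_n(m(u),\theta_n^*)$ converges weakly to $\varsigma\sqrt\lambda\,\mathbb B(u_3)$. Next apply Lemma 3(a) on the ranges $|m|\le2^ia_n^2$, $i\ge0$. This gives
$$\mathrm E\sup_m\frac{|T_n(m,\theta_n^*)|}{a_n+|m|/a_n}\le C\sum_{i\ge0}2^{-i/2}<\infty,$$
so $|T_n(m(u),\theta_n^*)|\le O_P(a_n)(1+\|u\|)$.

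Combining these estimates, we obtain
$$V_n(u)\Rightarrow V(u):=\varsigma\sqrt\lambda\,\mathbb B(u_3)-\tfrac12u'\mathcal Ju\ \text{ locally uniformly},\qquad V_n(u)\le K_n-c_0\|u\|^2,\tag{7}$$
where $K_n=O_P(1)$. Given $u_3=x$, the form $u'\mathcal Ju$ has minimum $x^2/v$, attained at $u=x\mathcal J^{-1}e_3/v$. The process $\varsigma\sqrt\lambda\,\mathbb B(x)-x^2/(2v)$ has an a.s. unique maximizer (Kim and Pollard, 1990, Lemma 2.6). By Brownian scaling, this maximizer is distributed as $(2v\varsigma\sqrt\lambda)^{2/3}\mathcal Z$. Thus $V$ has a unique maximizer $\hat u$, with the law stated in the theorem.

The set $\Theta\setminus U$ may be ignored by (L), and $\pi$ is bounded above and below on $U$. By Skorokhod's theorem along subsequences, we may assume that $(V_n,K_n)$ converges almost surely. Then (7) shows that the maximizers of $V_n$ converge to $\hat u$. Given $\delta>0$, there is $\eta>0$ such that, eventually, $V_n\le V(\hat u)-2\eta$ for $\|u-\hat u\|>\delta$ and $V_n\ge V(\hat u)-\eta$ on a small ball around $\hat u$. Hence
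$$\frac{\int_{\|u-\hat u\|>\delta}\|u-\hat u\|e^{a_nV_n}\,du}{\int e^{a_nV_n}\,du}\le O(e^{-\eta a_n})\int\|u-\hat u\|e^{V_n}\,du\longrightarrow0 .$$
Therefore $\int\|\theta-\hat\theta_n^M\|\,\Pi_n(d\theta)=o_P(r_n)$, and the statements about $\hat\theta_n^E$ follow. $\Box$

**Proof of Theorem 3**

Taking $\theta=\theta_0$ shows that $c_1>0$. If $Q(\theta)>R$, then $\alpha\beta>0$, and (5) gives
$$b\{1-R/Q(\theta)\}\le Cb\beta^s.\tag{8}$$
Hence $c_1<\infty$.

For $c<c_1$, the definition of $c_1$ gives $\max F_c>R$. Since $\tau Q\le R$, every point of $\Theta_c$ satisfies $Q\ge F_c=(1-c/b)Q>R$. For each $\delta>0$, we have $g_n\to F_c$ uniformly on $\{\alpha\ge\delta\}$. On $\{\alpha<\delta\}$ we have $g_n\le\max\{Q,0\}$, which stays a fixed distance below $\max F_c$ when $\delta$ is small. Both convergence statements now follow from (L).

Let $\theta\in\Theta_c$. If $c\ge c_1/2$, then (8) gives $Cb\beta^s\ge c_1/2$. If $c<c_1/2$, then (5) gives $C\beta^s\ge\max F_{c_1/2}-R>0$. These two bounds yield $\beta_*$.

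If $\beta\ge\beta_0$ and $\theta\ne\theta_0$, then $F_c(\theta)<F_c(\theta_0)$, which is impossible. If $\theta=\theta_0$, then $\theta_0$ is a local maximizer of $(1-c/b)Q$. This is also impossible, because the $\beta$-derivative there is $-c\lambda Q_0\neq0$. Hence $\beta<\beta_0$. $\Box$

**Lemma 4.** *Suppose that $\liminf\ell/n>c_1$, and let $\theta_n\to\theta$ along a subsequence. Then $\limsup g_n(\theta_n)\le R$. Equality requires either $R=Q_A$ and $\theta\in\Theta_A$, or $R=\tau Q_0$ and $\theta=\theta_0$.*

*Proof.* We may assume that $Q(\theta)>0$. If $\alpha\beta=0$, the upper limit is at most $Q(\theta)\le Q_A$. Otherwise, it is at most $F_c(\theta)$ for any $c\in(c_1,\liminf\ell/n)$. Now $\tau Q(\theta)\le\tau Q_0$, with equality only at $\theta_0$. Also $(1-c/b)Q(\theta)<R$. This is clear when $Q(\theta)\le R$, and it follows from $c>c_1$ otherwise. $\Box$

Put $L_n=\sqrt{\kappa Q_A\ell}$ and $b_n=L_n/\kappa$. By **C4**, the prior density of $b$ is at most $Ce^{-\kappa b}$. Substituting $b=b_nx$, we obtain, for $a\in(0,1]$, measurable $S\subset(0,\infty)$ and large $n$,
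$$\int_{\{b/b_n\in S\}}e^{-aQ_A\ell/b}\,\pi\,d\theta\le Cb_n\int_Se^{-L_n(x+a/x)}dx\le Cb_n\exp\Big\{-(L_n-1)\inf_{x\in S}\Big(x+\frac ax\Big)\Big\}.\tag{9}$$
For $\zeta\in(0,1)$, let $B_n(\zeta)=\{\theta:\alpha\ge e^{-\zeta\ell},\ N_n(\theta)<n-k\}$. On this set,
$$N_n(\theta)\ge(1-\zeta)\ell/b-1 .\tag{10}$$

**Lemma 5.** *Suppose that $\liminf\ell/n^2>0$. Then $\{\alpha<e^{-\zeta\ell}\}$ is negligible, $\beta\to0$ uniformly on $B_n(\zeta)$, and*
$$\log\int_{B_n(\zeta)}e^{H_n}\pi\,d\theta\le nQ_A-2\sqrt{1-\zeta}\,L_n+o_P(L_n).$$
*If the integral is restricted to $\{Q\le Q_A-\eta\}$, then $n\tau\eta$ may be subtracted from the right side.*

*Proof.* The first set has prior mass at most $Ce^{-\zeta\ell}$, while $|H_n|\le Cn$. The second claim follows from (10), since $N_n\le n$. For the rest, write
$$ng_n=nQ_A-N_nQ_A+(n-N_n)(Q-Q_A).$$
By (5), the last term is at most $o(n)$ on $B_n(\zeta)$. It is at most $-k\eta$ where $Q\le Q_A-\eta$. Now apply (4), (10) and (9) with $a=1-\zeta$, noting that $n=O(L_n)$. $\Box$

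**Proof of Theorem 4**

Here $R=Q_A>\tau Q_0$, and $g_n=Q_A$ on $\Theta_A$. Part (i) follows from (4), Lemma 4 and compactness. We prove (ii) in three steps.

*Step 1: a lower bound for $Z_n$.* Let $S_n$ be the maximum of $\sum_{t=1}^nq_t$ over $\{\beta=0\}$, attained at $\bar\theta_n$. Then $S_n=nQ_A+o_P(n)$. Put $\delta_n=n^{-1/s}$, and let $E_n$ consist of all $(\omega,\alpha,\beta)$ such that $0\le\beta\le e^{-b_n}$ and
$$(\omega,\alpha,\beta')\in(1-\delta_n)\bar\theta_n+\delta_nU\quad\text{for some }\beta'.$$
For large $n$, any such $\beta'$ satisfies $\beta'\ge c_0\delta_n>e^{-b_n}$. Hence $E_n\subset\Theta$ by **C2**. The prior mass of $E_n$ is at least $c_0\delta_n^2e^{-L_n}$.

On $E_n$ we have $\|\theta-\bar\theta_n\|\le C\delta_n$, so Lemma 1(c) gives $\sum_{t=1}^nq_t\ge S_n-O_P(1)$. We also have $N_n\le(\ell+C)/b_n$. By (5) and Lemma 1(d), the deleted sum in (4) is then at most $L_n+o_P(L_n)$. Therefore
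$$\log Z_n\ge S_n-2L_n-o_P(L_n).\tag{11}$$

*Step 2: localization.* We show that, for all small $\zeta,\delta>0$, the posterior mass of
$$G_n=B_n(\zeta)\cap\{Q\ge Q_A-\zeta,\ \beta\le\delta\}$$
tends to one. Passing to a subsequence, we may assume that $\ell/n^2\to c\in[0,c_2)$.

Suppose first that $c=0$. Then (11) gives $\log Z_n\ge nQ_A-o_P(n)$, and Lemma 4 gives $\sup H_n\le nQ_A+o_P(n)$. Since $\ell\ge c_1n$ eventually, the set $\{\alpha<e^{-\zeta\ell}\}$ is negligible. Now consider any convergent subsequence $\theta_n$ with $\alpha_n\ge e^{-\zeta\ell}$ and $g_n(\theta_n)\to Q_A$. Lemma 4 gives $Q(\theta_n)\to Q_A$, so $N_n(\theta_n)=o(n)$. Then (10) forces $\beta_n\to0$, and $\theta_n\in G_n$ eventually. Thus $g_n$ stays a fixed distance below $Q_A$ on $\{\alpha\ge e^{-\zeta\ell}\}\setminus G_n$, and this set is negligible too.

Suppose next that $0<c<c_2$. Then $2L_n/n\to2\sqrt{\kappa Q_Ac}<Q_A-\tau Q_0$. On $\{N_n=n-k\}$ we have $H_n\le n\tau Q_0+o_P(n)$, so this set is negligible by (11). By Lemma 5 and (11), for sufficiently small $\zeta'\le\zeta$, the sets $\{\alpha<e^{-\zeta'\ell}\}$ and $B_n(\zeta')\cap\{Q\le Q_A-\zeta\}$ are also negligible. What remains is eventually contained in $G_n$.

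Since $\zeta$ and $\delta$ are arbitrary, $\Pi_n$ concentrates on $\Theta_A$.

*Step 3: the size of $\beta$.* Recall that $\ell\ge c_1n$, and that $b\beta^s\to0$ as $\beta\to0$. Given $\zeta$, we can therefore choose $\delta$ so that, with probability tending to one,
$$\sum_{t=1}^nq_t(\theta)\le S_n+\beta^s\sum_{t=1}^nW_t\le S_n+\zeta\ell/b\qquad\text{on }G_n .$$
By Lemma 1(d), the deleted sum is at least $(Q_A-2\zeta)N_n-O_P(1)$ on $G_n$. With (4) and (10), this gives
$$H_n\le S_n-aQ_A\ell/b+O_P(1)\qquad\text{on }G_n,$$
where $a=a(\zeta)<1$ tends to one as $\zeta\to0$. For $S=\{x>0:|x-1|>\eta\}$, we have $\inf_S(x+a/x)>2$ when $\zeta$ is small. By (9) and (11), $\Pi_n(G_n\cap\{b/b_n\in S\})\to0$ in probability. Since $b_n=\sqrt{Q_A\ell/\kappa}$, this proves (ii). $\Box$

**Proof of Theorem 5**

We have $g_n\ge(k/n)Q$ wherever $Q>0$, so $\log Z_n\ge n\tau Q_0-o_P(n)$. We first show that the complement of each neighborhood of $\theta_0$ is negligible.

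If $\tau>\tau^*$, this follows from Lemma 4. If $\tau<\tau^*$, then $\liminf2L_n/n>Q_A-\tau Q_0$. By Lemma 5, both $\{\alpha<e^{-\zeta\ell}\}$ and $B_n(\zeta)$ are then negligible for small $\zeta$. On the rest of $\Theta$ we have $g_n=(k/n)Q$, and the claim follows.

In both cases, $\liminf\ell/n>(1-\tau)b(\beta_0)$. For $\tau>\tau^*$, this is seen by taking $\theta=\theta_0$ in the definition of $c_1$. Hence there is $\eta>0$ such that, on a small ball around $\theta_0$ and for large $n$, $d_j\ge e^{\eta n}$ for all $j\le n-k$. By (2), uniformly on this ball,
$$H_n(\theta)=\widetilde Q_{k-1}(\theta)+\rho(Y_k,\tilde\sigma_k^2(\theta))+o(1).$$
The middle term has gradient $O_P(1)$, as in the proof of Theorem 1. Lemma 2 completes the proof. $\Box$

**Proof of Corollary 1**

Fix $n$ and let $|y|\to\infty$. For $\alpha\beta>0$, (2) shows that $H_n$ converges boundedly to
$$\widetilde Q_{k-1}-(2\pi\tilde\sigma_k^2)^{-\gamma/2}(1+\gamma)^{-3/2}.$$
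By dominated convergence, $\hat\theta_n^E(y)$ tends to the mean of the corresponding posterior. This limiting objective function equals $kQ+o_P(n)$ uniformly, so its posterior concentrates on $\theta_0$. For the second claim, take $y^2=\exp(n^{3/2})$ in Theorem 4(ii). $\Box$

**Proof of Proposition 2**

Let $l(x,h)=-\frac12\log h-\frac{\nu+1}2\log\{1+x^2/((\nu-2)h)\}$. Up to a term free of $\theta$, the log-likelihood is
$$\Lambda_n(\theta)=\sum_{t=1}^nl(Y_t,h_t(\theta))-l(Y_k,1).$$
Since $|l(x,h)-l(x,1)|\le C|\log h|$, time $k$ contributes $O_P(1)$, uniformly in $\theta$.

Put $m_n=\min\{n-k,\lfloor c_0\ell\rfloor\}$, with $c_0$ small. On $\{\alpha\beta\ge\delta\}$, we have $d_j\ge e^{\ell/2}$ for all $j\le m_n$ and large $n$. As $l(x,h)\le-\frac12\log h$, it follows that $\Lambda_n\le O_P(n)-m_n\ell/4$ on this set.

The set $(1-e^{-\ell})\theta_W+e^{-\ell}U$ lies in $\Theta$ and has prior mass at least $e^{-C\ell}$. On it, $d_j\le C$ for all $j$, so $\Lambda_n\ge-O_P(n)$ by Lemma 1(a) and (3). Therefore
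$$\log\Pi_n^{(\nu)}(\alpha\beta\ge\delta)\le O_P(n)+C\ell-m_n\ell/4 .$$
The right side tends to $-\infty$ in probability, because $m_n\ell/(n+\ell)\to\infty$. $\Box$
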